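# A Short Proof of Uniform Consistency for Marked and Weighted Empirical Distributions of Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berenguer-Rico, Johansen and Nielsen (2019) proved that the marked and weighted empirical distribution function of regression residuals is uniformly consistent at rate $n^{-\zeta/2}$ when the normalized estimation errors are $\mathrm{O}_{\mathsf P}(n^{1/2-\zeta})$ and $0<\zeta<2/3$. They assume i.i.d. innovations with an additively and multiplicatively Lipschitz distribution function, square integrable marks, and predictable regressors and weights with bounded average first and second moments, respectively. We give a short, self-contained proof under the same assumptions. It uses monotonicity on one grid, the Cauchy–Schwarz inequality and the orthogonality of martingale differences. A brief supplement extends the result to $0<\zeta<1$, and an example shows that the rate is sharp under these assumptions.

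**Keywords:** 1-step Huber skip, Glivenko–Cantelli theorem, Marked and weighted empirical distributions, Martingales, Residuals.

**JEL classification:** C01, C22

## 1 Introduction

We give an elementary proof of the main result, Theorem 3.3, of Berenguer-Rico, Johansen and Nielsen (2019), henceforth BJN. The result concerns the time series regression $y_i=x_i'\beta+\varepsilon_i$, whose innovations have scale $\sigma$. Given estimators $\tilde\beta,\tilde\sigma$ and residuals $\tilde\varepsilon_i=y_i-x_i'\tilde\beta$, put

$$\hat{\mathsf F}_n^{w,p}(c)=n^{-1}\sum_{i=1}^n w_{in}\varepsilon_i^p1_{(\tilde\varepsilon_i\le\tilde\sigma c)},\tag{1.1}$$

with weights $w_{in}$ and marks $\varepsilon_i^p$. Such sums appear when a regression is refitted after large residuals have been discarded. Under the predictability, moment, Lipschitz and estimation rate conditions listed in §3, BJN show that (1.1) is uniformly close to the average weight times $\mathsf E\varepsilon_1^p1_{(\varepsilon_1/\sigma\le c)}$, and they give a rate.

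Related work mostly concerns the finer problem of expanding the $n^{1/2}$-scaled empirical process. See Koul and Ossiander (1994) and Koul (2002) for weights, Johansen and Nielsen (2016) for weights and marks, and Jiao (2026) for instrumental variables. The only earlier proof we know of the consistency theorem under its stated assumptions is that of BJN. It passes through four appendix lemmas and two intermediate theorems. Separate chaining arguments deal with the error in $\tilde\beta$, the error in $\tilde\sigma$ and the case without estimation error. Together they use the iterated exponential martingale inequality of Johansen and Nielsen (2016) four times.

Two observations shorten the proof. First, the estimated scale merely changes the point at which a monotone function is evaluated. A bound that holds at all points also holds at a random point, so the scale requires no stochastic analysis.

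Second, the weights and marks need not be separated from the indicators. BJN separate them by Hölder's inequality, which takes the square root of the fraction of indicators altered by estimation. That fraction must then be controlled to order $n^{-\zeta}$. We instead bound (1.1) itself from above and below, and apply the Cauchy–Schwarz inequality to the compensators of the bounds. The martingale parts then only have to be of order $n^{-\zeta/2}$. For $\zeta\le2/3$, adding up their variances is enough. No exponential inequality or separate Glivenko–Cantelli theorem is needed.

The individual devices are known. Trapping a monotone function between grid values is the classical Glivenko–Cantelli argument. Splitting weights by sign and bounding a perturbation by a multiple of the norm of the regressor are standard for residual processes, see Koul (2002). The particular bound we use for the perturbation occurs, without weights and marks, in Lemma A.2 of BJN, and their proof of Theorem 3.2 has a grid of nearly the same size as ours. Our contribution is to combine these devices in a single direct argument.

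The model and the tools are set out in §2. The theorem and its complete proof are in §3, followed by an extension and an example. In §4 we explain the link to Huber-skip estimators, and §5 concludes. The Appendix proves the extension and is not needed for the main theorem.

## 2 Model and main tools

Let

$$y_i=x_i'\beta+\varepsilon_i,\qquad u_i=\varepsilon_i/\sigma,\qquad i=1,\dots,n,$$

where $\sigma>0$. For a deterministic, invertible matrix $N$, which may depend on $n$, the normalized regressors and estimation errors are

$$x_{in}=N'x_i,\qquad \tilde a=n^{1/2}(\tilde\sigma-\sigma)/\sigma,\qquad \tilde b=N^{-1}(\tilde\beta-\beta)/\sigma .$$

In this notation,

$$1_{(\tilde\varepsilon_i\le\tilde\sigma c)}=1_{(u_i\le\tilde c+x_{in}'\tilde b)},\qquad\text{where }\tilde c=c(1+n^{-1/2}\tilde a).\tag{2.1}$$

The *first tool* is that this indicator is non-decreasing in the threshold $\tilde c+x_{in}'\tilde b$.

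The *second tool* is the following familiar variance bound. Here $\mathsf E_{i-1}$ is conditional expectation given $\mathcal F_{i-1,n}$, for a filtration $\mathcal F_{0n}\subset\dots\subset\mathcal F_{nn}$.

**Lemma 2.1** *Let $z_{\ell i}$ be square integrable and $\mathcal F_{in}$ measurable for $1\le\ell\le L$, $1\le i\le n$. Then*

$$\mathsf E\max_{1\le\ell\le L}\Big|\sum_{i=1}^n(z_{\ell i}-\mathsf E_{i-1}z_{\ell i})\Big|\le\Big(\sum_{\ell=1}^L\sum_{i=1}^n\mathsf Ez_{\ell i}^2\Big)^{1/2}.$$

**Proof.** Call the sums on the left $Z_\ell$. Martingale differences are orthogonal, and conditional centring does not increase second moments, so $\mathsf EZ_\ell^2\le\sum_i\mathsf Ez_{\ell i}^2$. Moreover, $(\mathsf E\max_\ell|Z_\ell|)^2\le\mathsf E\max_\ell Z_\ell^2\le\sum_\ell\mathsf EZ_\ell^2$. ∎

## 3 Uniform consistency results

The conditions are those of Theorem 3.3 in BJN, namely their Assumptions 3.1 and 3.2 with $\psi=2$.

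**Assumption 3.1** *For each $n$ there is a filtration $(\mathcal F_{in})_{0\le i\le n}$ such that $x_{in},w_{in}$ are $\mathcal F_{i-1,n}$ measurable, while $u_i$ is $\mathcal F_{in}$ measurable, is independent of $\mathcal F_{i-1,n}$ and has the continuous distribution function $\mathsf F$.*

**Assumption 3.2** *For a given $p\in\mathbb N_0$:*

*(i) the innovations satisfy $\mathsf E|\varepsilon_1|^{2p}<\infty$, and there are $C_L,a_0>0$ such that $\mathsf F$ is*

- *(a) additively Lipschitz: $|\mathsf F(c+b)-\mathsf F(c)|\le C_L|b|$ for all $b,c\in\mathbb R$;*
- *(b) multiplicatively Lipschitz: $|\mathsf F(c+ca)-\mathsf F(c)|\le C_L|a|$ for all $|a|\le a_0$, $c\in\mathbb R$;*

*(ii) the regressors satisfy $\mathsf En^{-1}\sum_{i=1}^nn^{1/2}|x_{in}|=\mathrm O(1)$;*

*(iii) the weights satisfy $W_n=\mathsf En^{-1}\sum_{i=1}^n|w_{in}|^2=\mathrm O(1)$.*

The weights may be matrices of fixed dimension. With $\bar w_n=n^{-1}\sum_{i=1}^nw_{in}$, the quantity to be bounded is

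$$\mathcal R_n=\sup_{c\in\mathbb R}\big|\hat{\mathsf F}_n^{w,p}(c)-\bar w_n\mathsf E\varepsilon_1^p1_{(u_1\le c)}\big|.$$

The following is Theorem 3.3 of BJN, with the end point $\zeta=2/3$ added.

**Theorem 3.1 (Uniform consistency)** *Suppose Assumptions 3.1, 3.2 hold and $\tilde a,\tilde b$ are $\mathrm O_{\mathsf P}(n^{1/2-\zeta})$ for some $0<\zeta\le2/3$. Then $\mathcal R_n=\mathrm O_{\mathsf P}(n^{-\zeta/2})$.*

**Proof of Theorem 3.1.**

1\. *Remove the signs.* The difference inside $\mathcal R_n$ is linear in the weights and linear in the marks. Treat the weights entry by entry, and split weights and marks into positive and negative parts. It then suffices to consider scalar weights $w_{in}\ge0$, with $\varepsilon_i^p$ replaced by a mark $g(u_i)\ge0$ for which $\kappa=\{\mathsf Eg(u_1)^2\}^{1/2}<\infty$. By (2.1), we now have $\mathcal R_n=\sup_c|\hat{\mathsf F}_n(c)-\bar w_n\mathsf G(c)|$, where

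$$\hat{\mathsf F}_n(c)=n^{-1}\sum_{i=1}^nw_{in}g(u_i)1_{(u_i\le\tilde c+x_{in}'\tilde b)},\qquad \mathsf G(c)=\mathsf Eg(u_1)1_{(u_1\le c)}.$$

The function $\mathsf G$ is non-decreasing, with $\mathsf G(-\infty)=0$ and $\mathsf G(\infty)\le\kappa$. By the Cauchy–Schwarz inequality,

$$|\mathsf G(s)-\mathsf G(t)|\le\kappa|\mathsf F(s)-\mathsf F(t)|^{1/2}.\tag{3.1}$$

Thus $\mathsf G$ is continuous, and for any $K\in\mathbb N$ there are points $-\infty=c_0<\dots<c_K=\infty$ with $\mathsf G(c_k)-\mathsf G(c_{k-1})\le\kappa/K$.

2\. *Bound $\hat{\mathsf F}_n$ from above and below.* Fix $B>0$, take $n$ so large that $Bn^{-\zeta}\le a_0$, and let $\Omega_n$ be the event $|\tilde a|,|\tilde b|\le Bn^{1/2-\zeta}$. For $0\le k\le K$, put

$$d_i=Bn^{1/2-\zeta}|x_{in}|,\qquad S_k^\pm=n^{-1}\sum_{i=1}^nw_{in}g(u_i)1_{(u_i\le c_k\pm d_i)}.$$

Given an outcome in $\Omega_n$ and $c\in\mathbb R$, choose $k$ with $c_{k-1}<\tilde c\le c_k$. Since $|x_{in}'\tilde b|\le d_i$,

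$$S_{k-1}^-\le\hat{\mathsf F}_n(c)\le S_k^+.$$

Both $\mathsf G(c_{k-1})$ and $\mathsf G(c_k)$ lie within $\kappa/K$ of $\mathsf G(\tilde c)$. By (3.1) and Assumption 3.2(ib), $\mathsf G(\tilde c)$ lies within $\kappa(C_LBn^{-\zeta})^{1/2}$ of $\mathsf G(c)$. Hence, on $\Omega_n$,

$$\mathcal R_n\le\max_{k,\pm}|S_k^\pm-\bar w_n\mathsf G(c_k)|+\kappa\bar w_n\{K^{-1}+(C_LBn^{-\zeta})^{1/2}\}.\tag{3.2}$$

3\. *The compensators.* The variables $w_{in},d_i$ are $\mathcal F_{i-1,n}$ measurable and $u_i$ is independent of $\mathcal F_{i-1,n}$. Applying $\mathsf E_{i-1}$ to the $i$th term of $S_k^\pm$ therefore gives

$$\bar S_k^\pm=n^{-1}\sum_{i=1}^nw_{in}\mathsf G(c_k\pm d_i).$$

By (3.1) and Assumption 3.2(ia), $|\mathsf G(c_k\pm d_i)-\mathsf G(c_k)|\le\kappa(C_Ld_i)^{1/2}$, the left side being zero for $k=0,K$. The Cauchy–Schwarz inequality and Assumption 3.2(ii, iii) then yield

$$\begin{aligned}\mathsf E\max_{k,\pm}|\bar S_k^\pm-\bar w_n\mathsf G(c_k)|&\le\kappa\,\mathsf En^{-1}\sum_{i=1}^nw_{in}(C_Ld_i)^{1/2}\\&\le\kappa\Big(C_LW_n\,\mathsf En^{-1}\sum_{i=1}^nd_i\Big)^{1/2}=\mathrm O(n^{-\zeta/2}).\end{aligned}\tag{3.3}$$

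4\. *The martingales.* There are $2(K+1)$ sums $S_k^\pm$. In each, the $i$th term has second moment at most $n^{-2}\kappa^2\mathsf Ew_{in}^2$, because $w_{in}$ and $u_i$ are independent. Lemma 2.1 gives

$$\mathsf E\max_{k,\pm}|S_k^\pm-\bar S_k^\pm|\le\kappa\{2(K+1)W_n/n\}^{1/2}.\tag{3.4}$$

5\. *Choose $K$.* Insert (3.3), (3.4) and $\mathsf E\bar w_n\le W_n^{1/2}$ in (3.2) to get

$$\mathsf E(\mathcal R_n1_{\Omega_n})=\mathrm O\{n^{-\zeta/2}+K^{-1}+(K/n)^{1/2}\}.\tag{3.5}$$

For $K=\lceil n^{1/3}\rceil$ this is $\mathrm O(n^{-\zeta/2})$, since $\zeta\le2/3$. By Markov's inequality, $\mathcal R_n1_{\Omega_n}=\mathrm O_{\mathsf P}(n^{-\zeta/2})$ for each $B$. The theorem follows because $\limsup_n\mathsf P(\Omega_n^c)\to0$ as $B\to\infty$. ∎

**Remark 3.1** Without estimation error we may take $B=0$, so that $d_i=0$ and $\tilde c=c$. The Lipschitz conditions and Assumption 3.2(ii) are then not used, and the proof gives $\mathcal R_n=\mathrm O_{\mathsf P}(n^{-1/3})$. This implies the Glivenko–Cantelli result in Theorem 3.2 of BJN. Their other intermediate result, Theorem 3.1, which also covers moment exponents $\psi\ne2$, is neither used nor reproved here.

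The restriction $\zeta\le2/3$ comes only from the crude bound (3.4). Applying Lemma 2.1 to dyadic blocks of the grid gives the following extension, which is proved in the Appendix.

**Theorem 3.2** *Suppose Assumptions 3.1, 3.2 hold and $\tilde a,\tilde b$ are $\mathrm O_{\mathsf P}(n^{1/2-\zeta})$ for some $\zeta>0$. Then $\mathcal R_n=\mathrm O_{\mathsf P}(n^{-\zeta/2}+n^{-1/2}\log n)$. In particular, $\mathcal R_n=\mathrm O_{\mathsf P}(n^{-\zeta/2})$ if $0<\zeta<1$.*

For $0<\zeta<1$, no better rate follows from these assumptions.

**Example 3.1** Let $p=0$ and $\sigma=\tilde\sigma=1$, and let the $\varepsilon_i$ be independent standard normal. Both Lipschitz conditions hold, since the normal density $\varphi$ has $(1+|c|)\varphi(c)$ bounded. With $m=\lceil n^{1-\zeta}\rceil$, take

$$x_i=1_{(i\le m)},\qquad N=n^{\zeta-1/2},\qquad w_{in}=(n/m)^{1/2}x_i,\qquad\tilde\beta=\beta+1.$$

Then $W_n=1$, $n^{-1}\sum_in^{1/2}|x_{in}|=mn^{\zeta-1}\le2$, $\tilde a=0$ and $\tilde b=n^{1/2-\zeta}$, so all conditions are met. Evaluating at $c=0$ and using the law of large numbers gives

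$$n^{\zeta/2}\mathcal R_n\ge n^{\zeta/2}(m/n)^{1/2}\Big|m^{-1}\sum_{i=1}^m1_{(\varepsilon_i\le1)}-\tfrac12\Big|\overset{\mathsf P}{\to}\mathsf F(1)-\tfrac12>0 .$$

## 4 Application to 1-step Huber-skip estimators

The 1-step Huber-skip estimator is least squares on the observations with $|\tilde\varepsilon_i|\le\tilde\sigma c$. As in BJN, it is analysed through a two-sided version of the theorem. Let $\tau_p^c=\mathsf Eu_1^p1_{(|u_1|\le c)}$.

**Corollary 4.1** *Suppose Assumptions 3.1, 3.2 hold and $\tilde a,\tilde b$ are $\mathrm O_{\mathsf P}(n^{1/2-\zeta})$ for some $0<\zeta<1$. Then*

$$\sup_{c\ge0}\Big|n^{-1}\sum_{i=1}^nw_{in}\varepsilon_i^p1_{(|\tilde\varepsilon_i|\le\tilde\sigma c)}-\bar w_n\sigma^p\tau_p^c\Big|=\mathrm O_{\mathsf P}(n^{-\zeta/2}).$$

**Proof.** With probability tending to one, $\tilde\sigma>0$. The average then equals $\hat{\mathsf F}_n^{w,p}(c)-\lim_{h\downarrow0}\hat{\mathsf F}_n^{w,p}(-c-h)$. Since $c\mapsto\mathsf E\varepsilon_1^p1_{(u_1\le c)}$ is continuous, the supremum is at most $2\mathcal R_n$. Apply Theorem 3.1 if $\zeta\le2/3$ and Theorem 3.2 otherwise. ∎

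The choices $(w_{in},p)=(nx_{in}x_{in}',0)$, $(n^{1/2}x_{in},1)$, $(1,0)$ and $(1,2)$ give the four sums that make up the Huber-skip estimators of $\beta$ and $\sigma^2$. The moment conditions for all four hold if $\mathsf E\varepsilon_1^4<\infty$ and $\mathsf En^{-1}\sum_i|n^{1/2}x_{in}|^4=\mathrm O(1)$. These are the expansions from which BJN obtain their Theorem 4.1.

The choice $(1,0)$ requires no moments of the innovations. It shows that the gauge, which is the fraction of observations discarded, equals $\mathsf P(|u_1|>c)+\mathrm O_{\mathsf P}(n^{-\zeta/2})$ uniformly in $c\ge0$. This gives their Theorem 4.2.

## 5 Concluding remarks

The uniform consistency theorem of BJN follows, under its original assumptions and with its original rate, from one monotonicity bound and two moment calculations. The estimators disappear in (3.2), before any expectation is taken, so their dependence on the data plays no role. The argument is specific to consistency. Replacing $x_{in}'\tilde b$ by $\pm d_i$ discards the direction of the estimation error, which an expansion of the empirical process must retain.

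## A Appendix

The argument below is the dyadic decomposition of Rademacher (1922) and Menchoff (1923).

**Proof of Theorem 3.2.** Items 1–3 in the proof of Theorem 3.1 hold for every $\zeta>0$ and every $K$. Choose $K=2^J$ with $n\le K<2n$, fix one of the two signs, and put $M_k=S_k^\pm-\bar S_k^\pm$. Then $M_0=0$.

1\. *Blocks of equal length.* For $0\le j\le J$, let

$$D_j=\max_{1\le\ell\le2^{J-j}}|M_{\ell2^j}-M_{(\ell-1)2^j}|.$$

Apply Lemma 2.1 with

$$z_{\ell i}=n^{-1}w_{in}g(u_i)1_{(c_{(\ell-1)2^j}\pm d_i<u_i\le c_{\ell2^j}\pm d_i)}.$$

For fixed $i$ and $j$, the events in these indicators are disjoint. Hence $\sum_\ell z_{\ell i}^2\le n^{-2}w_{in}^2g(u_i)^2$, and $\mathsf ED_j\le\kappa(W_n/n)^{1/2}$.

2\. *Combine the blocks.* Write $k\le K$ as a sum of distinct powers of two in decreasing order. Telescoping along the partial sums expresses $M_k$ as a sum of block increments, with at most one of each length. Therefore

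$$\mathsf E\max_k|M_k|\le\sum_{j=0}^J\mathsf ED_j\le\kappa(J+1)(W_n/n)^{1/2}=\mathrm O(n^{-1/2}\log n).$$

Use this bound, for both signs, in place of (3.4). Since $K^{-1}\le n^{-1}$, the bound (3.5) becomes $\mathsf E(\mathcal R_n1_{\Omega_n})=\mathrm O(n^{-\zeta/2}+n^{-1/2}\log n)$. Apply Markov's inequality and let $B\to\infty$ as before. ∎
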